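# HOW MUCH ADAPTIVITY DOES NOISY LINEAR RECONSTRUCTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic reconstructor must locate a point of $\mathbb R^d$ from $T$ unit linear queries, whose answers an adversary may shift by up to $\delta$. We show that very little interaction is needed. Put $\tau=T/d$. If $\tau\to\infty$ and $\log T=o(d)$, the fully adaptive minimax error is asymptotic to $\delta\sqrt{d/(2\log\tau)}$. Two batches attain it, and the second needs only $\lceil\tau\rceil$ queries. The explanation is that one batch already confines the point to a few small balls. In the same regime, a nonadaptive reconstructor allowed $L=e^{o(d)}$ guesses has minimax error

$$(1+o(1))\,\delta\sqrt{\frac{d}{\log\tau+\min\{\log\tau,\log L\}}}.$$

For budgets that are superpolynomial and subexponential, we determine the asymptotic error of every batch schedule. For exponential budgets, we find the exact limit when the list grows exponentially at least as fast as the budget. Finally, for all $d\ge2$ and $T\ge d$, a number of batches depending only on $\eta$ comes within a factor $1+\eta$ of full adaptivity, using $O_\eta(T\tau^\eta)$ queries. We do not bound running time.

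## 1 INTRODUCTION

An adversary holds $x^\star\in\mathbb R^d$. When asked a direction $v\in\mathbb S^{d-1}$, it may report any $r$ with

$$|r-\langle v,x^\star\rangle|\le\delta.\tag{1}$$

The reconstructor asks $T$ directions and is charged the Euclidean distance from its output to $x^\star$.

Filmus et al. (2026) introduced this game. They showed that the adaptive error tends to $J_d\delta$, where $J_d=\sqrt{2d/(d+1)}$, and that in fixed dimension the convergence is doubly exponential. They also showed that the error diverges with $d$ when $\log T=o(d)$. Dewasurendra (2026) found the nonadaptive rate in fixed dimension, and the nonadaptive limit $\delta\sqrt{2/(1-e^{-2\alpha})}$ when $\log T/d\to\alpha\in(0,\infty)$. That paper also gives a fixed-dimensional strategy whose convergence exponent doubles with every batch.

These results leave open how much interaction is useful when $d$ is large. The batched strategy starts from an exponentially large net, and the nonadaptive lower bound hides a simplex that one more batch would expose. Neither tells us whether the adaptive optimum needs two rounds or a number that grows with $d$.

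**Our results.** We answer this question by also allowing a list of $L$ guesses, of which the closest is charged. Write $\mathrm{OPT}^{\rm na}_d(T;L)$ and $\mathrm{OPT}^{\rm ad}_d(T;L)$ for the nonadaptive and adaptive minimax errors **in units of $\delta$**. We omit $L$ when $L=1$. Throughout, $\tau=T/d$, logarithms are natural, and asymptotic statements refer to arbitrary sequences with $d\to\infty$.

Table 1: Squared error when $\tau\to\infty$ and $\log T=o(d)$, up to a factor $1+o(1)$.

| Interaction | Output | Squared error |
|---|---|---|
| One batch | one point | $d/\log\tau$ |
| One batch | $L\le\tau$ points | $d/\log(\tau L)$ |
| Two batches | one point | $d/(2\log\tau)$ |
| Fully adaptive | $e^{o(d)}$ points | $d/(2\log\tau)$ |

**Theorem 1** (Two batches suffice at subexponential budgets). *Suppose $\tau\to\infty$ and $\log(TL)=o(d)$. Then*

$$\mathrm{OPT}^{\rm na}_d(T;L)^2\sim\frac d{\log\tau+\min\{\log\tau,\log L\}},\qquad \mathrm{OPT}^{\rm ad}_d(T;L)^2\sim\frac d{2\log\tau}.$$

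*The adaptive value is attained asymptotically with one output point and two batches, of sizes $T-\lceil\tau\rceil$ and $\lceil\tau\rceil$.*

For one output point, obliviousness therefore costs exactly $\sqrt2$ in this regime. Equivalently, it squares the oversampling ratio. For fixed $k>1$, two batches with $d^k$ queries in total match $d^{2k-1}$ nonadaptive queries.

Now fix any schedule $\mathbf T=(T_1,\dots,T_B)$ of batch sizes with sum $T$. Here $B$ may grow with $d$. Let $\mathrm{OPT}_d(\mathbf T;L)$ be its minimax error. Let $S_b=\sum_{i>b}T_i$ count the queries after batch $b$, and put

$$\tau_b=\max\Big\{1,\frac{T-S_b}d\Big\},\qquad H=\max_{1\le b\le B}\log\big(\tau_b\min\{\tau_b,L+S_b\}\big).$$

Define $H^+$ in the same way, with $L+dS_b$ in place of $L+S_b$.

**Theorem 2** (Arbitrary schedules). *If $\tau\to\infty$ and $\log(TL)=o(d)$, then*

$$(1-o(1))\frac d{H^+}\le\mathrm{OPT}_d(\mathbf T;L)^2\le(1+o(1))\frac dH.$$

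*If also $\log T/\log d\to\infty$, then $\mathrm{OPT}_d(\mathbf T;L)^2\sim d/H$ for every schedule.*

In the latter regime, a follow-up query is worth as much as an additional guess. Lists continue to replace adaptivity at exponential budgets.

**Theorem 3** (Exponential-budget phase surface). *Let $\log T/d\to\alpha\in(0,\infty)$ and $\log L/d\to\lambda\in[0,\infty)$. If $\lambda\ge\alpha$, then*

$$\lim\mathrm{OPT}^{\rm na}_d(T;L)=\lim\mathrm{OPT}^{\rm ad}_d(T;L)=\frac{e^{-\lambda}}{\sqrt{1-e^{-2\alpha}}}.$$

*If $\lambda<\alpha$, this formula fails for the nonadaptive game. Every limit point of $\mathrm{OPT}^{\rm na}_d(T;L)^2$ then lies between*

$$\frac1{e^{2\lambda}-e^{\lambda-\alpha}}\qquad\text{and}\qquad\frac1{e^{2\lambda}-\frac12(1+e^{2(\lambda-\alpha)})}.$$

The last result has no asymptotic hypothesis. Let $\mathrm{OPT}^{(B)}_d(T)$ be the optimal one-point error with at most $B$ batches and at most $T$ queries.

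**Theorem 4** (Boundedly many batches at every budget). *For every $\eta\in(0,1)$ there are $B,C<\infty$ such that, for all $d\ge2$ and $T\ge d$,*

$$\mathrm{OPT}^{(B)}_d(CT\tau^\eta)\le(1+\eta)\,\mathrm{OPT}^{\rm ad}_d(T).$$

By Theorem 1, $B=1$ is impossible when $\eta\le1/4$.

**Proof idea.** A diameter bound excludes pairs of distant points from the feasible set. We exclude larger configurations. A set that needs many balls to cover it contains $N$ points, few of which share a ball. A random direction separates some two of them with probability about $N^2$ times that for one pair, until this probability approaches one. Handling all configurations at once costs only a factor of about $Nd$. The net gain of $N$ produces the term $\log L$. A second batch then selects from the list with one query per candidate.

The lower bound hides a Gaussian cloud in one batch and answers zero in all others. Theorem 4 uses a separate argument, which compares with the adaptive optimum without computing it.

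## 2 MODEL AND GEOMETRIC REDUCTION

Strategies are deterministic, and the directions in a batch depend only on answers from earlier batches. By scaling we take $\delta=1$. A *design* is a set of directions. The *fiber* of a transcript is the set of points satisfying (1) for all its queries. Let $\mathbb B(c,r)$ be a closed ball, and let $\mathrm{rad}_L(K)$ be the least radius with which $L$ balls cover $K$.

The best error on a transcript is $\mathrm{rad}_L$ of its fiber. For lower bounds it suffices to specify answers, since the adversary can simulate the strategy and choose its secret from the final fiber before play begins. In particular, retaining a regular simplex of side 2 gives $\mathrm{OPT}^{\rm ad}_d(T)\ge J_d\ge1$.

Besides Gaussian concentration and the finite minimax theorem, we use the following results.

* **Jung (1901).** Every bounded $K\subset\mathbb R^d$ has $\mathrm{rad}_1(K)\le J_d\,\mathrm{diam}(K)/2$.
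* **Rogers (1963).** For fixed $\rho\ge1$, a ball of radius $\rho$ is covered by $\rho^de^{o(d)}$ unit balls.
* **Royen (2014).** A centered Gaussian measure satisfies $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$ for closed, convex, origin-symmetric sets $E,F$.
* **Blumer et al. (1989).** For a semialgebraic family of VC dimension at most $D\ge1$ and any probability measure, some set of $O(Dp^{-1}\log(2/p))$ points meets every member of measure at least $p$.
* **Cap estimate (Brieden et al., 2001).** For uniform $v\in\mathbb S^{d-1}$ and $\sqrt{2/d}\le m<1$,
$$p_d(m):=\Pr\{v_1\ge m\}=\Theta\big((m\sqrt d)^{-1}(1-m^2)^{(d-1)/2}\big).\tag{2}$$

For a tuple $X=(x_1,\dots,x_N)$, put $\mathrm{width}_X(v)=\max_{j,k}\langle v,x_j-x_k\rangle$. A design has a fiber containing $X$ exactly when all queried widths are at most 2.

**Lemma 5** (Testing all tuples). *Let $\pi$ be a probability measure on $\mathbb S^{d-1}$, and let $N\ge2$, $w>0$ and $0<p\le1$. There is a design of size*

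$$O\big(dN\log N\cdot p^{-1}\log(2/p)\big)$$

*in which every $N$-tuple $X$ with $\pi\{\mathrm{width}_X>w\}\ge p$ has a direction of width greater than $w$.*

*Proof.* Fix $n\ge Nd$ directions. Which of them have width greater than $w$ is determined by the signs of $nN^2$ affine functions of $X\in\mathbb R^{Nd}$. There are at most $(CnN/d)^{Nd}$ sign patterns. This is less than $2^n$ unless $n=O(dN\log N)$. Apply the theorem of Blumer et al. □

Taking $N=2$ and uniform $\pi$ shows that

$$O\big(d\,p_d(m)^{-1}\log(2/p_d(m))\big)\ \text{queries force fiber diameter at most }2/m.\tag{3}$$

Call an *$N$-tuple $R$-spread* if every ball of radius $R$ contains at most $\log^2N$ of its entries. Appendix A proves the following reduction. Its independence of $d$ is needed for small budgets.

**Lemma 6** (Spread or cover). *Fix $A,\epsilon>0$ and let $N\ge N_0(A,\epsilon)$. In any dimension, a set of diameter at most $AR$ either contains an $R$-spread $N$-tuple or is covered by at most $N\log^2N$ balls of radius $(1+\epsilon)R$.*

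## 3 SHORT LISTS FROM ONE BATCH

We need a version of Sudakov's minoration with the correct leading constant. It is proved in Appendix B. The next two lemmas hold for arbitrary sequences, so their error terms are uniform over the admissible tuples.

**Lemma 7** (Minoration). *Consider $N$-tuples in $\mathbb R^d$ of bounded diameter, with $N\to\infty$ and $l=(\log N)/d$ bounded. Suppose every unit ball contains at most $N^{o(1)}$ entries. For a standard Gaussian vector $g$,*

$$\mathbb E\max_j\langle g,x_j\rangle\ge(1-o(1))\sqrt{d(e^{2l}-1)}.$$

For $0\le l\le a$, define

$$G(a,l)=2(e^{2l}-1)+1-e^{-2(a-l)}.$$

On bounded ranges, $G$ is Lipschitz and $G(a,l)=\Theta(a)$. As $a\to0$, we have $G(a,l)\sim2(a+l)$.

**Lemma 8** (Width tail). *Consider $1$-spread $N$-tuples $X$ of bounded diameter, with $N\to\infty$ and $l=(\log N)/d$ bounded. Let $0\le\gamma=O(l)$. For uniform $v\in\mathbb S^{d-1}$,*

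$$\Pr\big\{\mathrm{width}_X(v)^2\ge(2-o(1))\,G(l+\gamma,l)\big\}=\Omega\big(e^{-\gamma d}/\log N\big).$$

*Proof.* Translate so that $x_1=0$. Put $k=\lceil\log^3N\rceil$ and form $2k$ disjoint groups of $\lfloor N/(2k)\rfloor$ entries. Lemma 7 applies to each group. The maximum of $\langle g,x_j\rangle$ over a group has bounded variance, and $\|g\|/\sqrt d\to1$ in probability. Hence, for some

$$h=(1-o(1))\sqrt{e^{2l}-1},$$

each group has an entry with $\langle v,x_j\rangle\ge h$ with probability $1-o(1)$. By Markov's inequality and symmetry, with probability $1-o(1)$ there are $k$ entries with projection at least $h$ and $k$ entries with projection at most $-h$.

Each of these two collections has mean squared distance at least $1-1/\log N$ from its mean, because $X$ is spread. The two means are at least $2h$ apart. Averaging over pairs gives a difference $z$ of entries with

$$\langle v,z\rangle\ge2h,\qquad\|z\|^2\ge2-2/\log N+4h^2.$$

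Divide the possible lengths of $z$ into $O(\log N)$ intervals $[\zeta,(1+1/\log N)\zeta]$, each with $\zeta^2\ge2-2/\log N+4h^2$. One interval supplies such a $z$ with probability $\Omega(1/\log N)$. Let $U$ be the set of normalized differences with length in that interval, and put

$$P(m)=\Pr\{\max_{u\in U}\langle u,v\rangle\ge m\},\qquad m_0=\frac{2h}{(1+1/\log N)\zeta}.$$

Then $P(m_0)=\Omega(1/\log N)$.

The ratio $P(m)/p_d(m)$ is nondecreasing on $(0,1)$. To see this, partition the sphere into the Voronoi cells of $U$. A geodesic starting at $u$ meets the cell of $u$ in an initial segment. In polar coordinates about $u$, that geodesic contributes $\min\{q,p_d(m)\}$ to $P(m)$, where $q$ is the measure of a cap whose radius is the segment's length. Each ratio $\min\{q,p_d(m)\}/p_d(m)$ is nondecreasing in $m$.

Define $m_1\ge m_0$ by $1-m_1^2=(1-m_0^2)e^{-2\gamma}$. Both $m_0^2$ and $m_1^2$ are $\Theta(l)$. Thus (2) gives $P(m_1)=\Omega(e^{-\gamma d}/\log N)$. On the corresponding event,

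$$\mathrm{width}_X(v)^2\ge\zeta^2m_1^2=\zeta^2(1-e^{-2\gamma})+\zeta^2m_0^2e^{-2\gamma}\ge(1-o(1))\big(4h^2+2(1-e^{-2\gamma})\big).\qquad\square$$

**Proposition 9** (List upper bound). *Suppose $\tau\to\infty$, $a=(\log\tau)/d$ is bounded, and $1\le L\le\tau$. Put $l=(\log L)/d$. There are designs of size $T$ all of whose fibers $\Phi$ satisfy*

$$\mathrm{diam}(\Phi)=O(a^{-1/2}),\qquad\mathrm{rad}_L(\Phi)^2\le\frac{2+o(1)}{G(a,l)}.$$

*Proof.* Fix $\epsilon\in(0,1/10)$ and put $a'=(1-\epsilon)a$. Apply (3) with $m^2=G(a',0)$. This uses $d\tau^{1-\epsilon+o(1)}\le T/2$ queries and gives the diameter bound. If $l\le3\epsilon a$, Jung's theorem gives

$$\mathrm{rad}_1(\Phi)^2\le\frac2{G(a',0)}=\frac{2+O(\epsilon)}{G(a,l)}.$$

Otherwise put

$$l'=l-2\epsilon a,\qquad N=\lceil e^{l'd}\rceil,\qquad\gamma=a'-l',\qquad R^2=\frac{2(1+\epsilon)}{G(a',l')}.$$

Here $l'\ge\epsilon a$, so $N\to\infty$ and $0\le\gamma=O(l')$. Every fiber has diameter at most $AR$ for a constant $A$.

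By Lemma 8, every $R$-spread $N$-tuple of diameter at most $AR$ has width greater than 2 with probability $\Omega(e^{-\gamma d}/\log N)$. Lemma 5 excludes all these tuples from all fibers with

$$dN^{1+o(1)}e^{\gamma d}=d\tau^{1-\epsilon+o(1)}\le T/2$$

further nonadaptive queries. Lemma 6 now covers each fiber by $N\log^2N\le L$ balls of radius $(1+\epsilon)R$. Their squared radius is $(2+O(\epsilon))/G(a,l)$. Let $\epsilon$ tend to zero slowly. □

## 4 SUBEXPONENTIAL BUDGETS

*Proof of Theorem 2.* **Upper bound.** Choose $b$ attaining $H$. Since $2\log\tau_b\ge H\ge\log\tau$, we have $\tau_b\to\infty$. Treat the first $b$ batches as one design, and apply Proposition 9 with list size

$$L'=\big\lfloor\min\{\tau_b,\max\{L,S_b+1\}\}\big\rfloor.$$

We obtain $L'$ balls of radius $R$ covering the fiber, where $R^2\sim d/H\to\infty$. If $L'\le L$, output their centers.

Otherwise $L'-1\le S_b$. Discard repeated balls and balls that miss the fiber. The remaining centers $c_j$ are within $O(R)$ of one another. Query $(c_j-c_1)/\|c_j-c_1\|$ for each $j\ne1$. The answers determine all the quantities

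$$\|x^\star-c_j\|^2-\|x^\star-c_1\|^2=\|c_j\|^2-\|c_1\|^2-2\langle c_j-c_1,x^\star\rangle$$

to within $O(R)$. The center with the smallest estimate has squared error at most $R^2+O(R)\sim d/H$.

**Lower bound.** Fix a strategy and $\epsilon\in(0,1/10)$. Put

$$M=e^{H^+},\qquad\sigma^2=\frac{(1-3\epsilon)^2}{H^+},\qquad c=1-2\epsilon,\qquad p=M^{-1/2-\epsilon}.$$

For unit $v$ and independent $x,x'\sim\mathcal N(0,\sigma^2I_d)$, the Gaussian tail bound gives, for large $d$,

$$\Pr\{|\langle v,x\rangle|>c\}\le p,\qquad\mathbb E(|\langle v,x\rangle|-c)_+^2\le p,\qquad\Pr\{|\langle v,x-x'\rangle|>2\}\le p^2.\tag{4}$$

We also use the Chernoff bound

$$\Pr\{\chi_n^2\le(1-t)^2n\}\le e^{-t^2n},\qquad0<t<1.\tag{5}$$

It suffices to force error at least $R=(1-\epsilon)\sigma\sqrt d$.

Suppose first that $\tau\le\sqrt M$. Answer zero throughout. By Royen's inequality, the fiber has Gaussian measure at least $(1-p)^T=e^{-o(d)}$. Among balls of radius $R$, the centered one has the largest measure, which is at most $e^{-\epsilon^2d}$ by (5). So $L=e^{o(d)}$ such balls cannot cover the fiber.

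Otherwise let $b$ be the first index with $\tau_b>\sqrt M$, and put $F=L+dS_b$. The definition of $H^+$ forces $\tau_bF\le M$. In particular, $S_b\le\sqrt M$. Answer zero before batch $b$, which fixes all directions through batch $b$.

Let $N=\lceil FM^\epsilon\rceil$, and let $X$ be the matrix with independent rows $x_1,\dots,x_N\sim\mathcal N(0,\sigma^2I_d)$. Fix an $\epsilon$-net of the sphere of size at most $(3/\epsilon)^d$. Consider these conditions:

1. $|\langle v,x_j\rangle|\le1$ for all $j$ and all queries before batch $b$.
2. $|\langle v,x_j-x_k\rangle|\le2$ for all $j,k$ and all queries in batch $b$.
3. For every net point $u$, the Euclidean distance from $Xu$ to $[-c,c]^N$ is at most $\rho=\sqrt{Np}+2\sqrt{d\log(3/\epsilon)}$.

By (4), Gaussian concentration and a union bound, condition 3 has probability at least $1/2$. All the constraints are convex and symmetric in $X$. Royen's inequality shows that they hold together with probability at least

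$$\tfrac12\exp\big(-2Nd\sqrt M\,p-2N^2d\tau_bp^2\big)\ge\tfrac12\exp(-6NdM^{-\epsilon})=e^{-o(Nd)}.\tag{6}$$

Next consider the event that $L$ balls of radius $R$ cover at least half the rows. There are at most $(L+1)^N=e^{o(Nd)}$ ways to assign each row to a ball or leave it out. Fix an assignment of $n\ge N/2$ rows to $L'\le L$ nonempty groups. The sum of squared distances to the group means is distributed as $\sigma^2\chi^2_{(n-L')d}$, and a covering makes it at most $nR^2$. Since $L=o(N)$, (5) bounds this probability by $e^{-\epsilon^2Nd/10}$. Comparison with (6) gives a matrix that satisfies conditions 1–3 and admits no such covering.

Answer each query in batch $b$ with the midpoint of the projections of these rows. All rows are then feasible. Answer every later query with zero.

For any unit $v$, the vector $(1-\epsilon)v$ lies in the convex hull of the net. Hence $(1-\epsilon)Xv$ is within $\rho$ of $[-c,c]^N$, and at most $\rho^2/\epsilon^2$ rows have $|\langle v,x_j\rangle|>1$. The later queries therefore remove at most

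$$O_\epsilon\big(S_b(Np+d)\big)=O_\epsilon(NM^{-\epsilon})=o(N)$$

rows. The final fiber cannot be covered by $L$ balls of radius $R$. Letting $\epsilon\downarrow0$ proves the lower bound.

The last assertion follows from $\log\tau\le H\le H^+\le H+\log d$. □

*Proof of Theorem 1.* For one batch, $H=H^+=\log\tau+\min\{\log\tau,\log L\}$. Every schedule has $H^+\le2\log\tau$, including the schedule of $T$ single queries. The stated two-batch schedule has $H\sim2\log\tau$. Apply Theorem 2. □

## 5 THE EXPONENTIAL-BUDGET PHASE SURFACE

*Proof of Theorem 3.* Apply Proposition 9 with list size $\min\{L,\lfloor\tau\rfloor\}$. This gives the upper bounds for $\lambda\le\alpha$. For $\lambda>\alpha$, it gives $e^{\alpha d+o(d)}$ balls of radius $(e^{2\alpha}-1)^{-1/2}+o(1)$. Rogers' theorem lets us shrink their radius by any fixed factor below $e^{\lambda-\alpha}$ while keeping at most $L$ balls. This proves the remaining upper bound.

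For the lower bounds, a ball of radius $r<\rho$ meets $\rho\mathbb S^{d-1}$ inside a cap of measure $p_d(\sqrt{1-r^2/\rho^2})$. By (2),

$$L\text{ balls of fixed radius }r<\rho e^{-\lambda}\text{ cover an }o(1)\text{ fraction of }\rho\mathbb S^{d-1}.\tag{7}$$

Against an adaptive strategy, answer zero throughout. If $1<\rho<(1-e^{-2\alpha})^{-1/2}$, the answers exclude at most a fraction $2Tp_d(1/\rho)=o(1)$ of this sphere. Now (7) gives the required lower bound.

Against a nonadaptive strategy, fix $\nu>\lambda$ and $1<\rho<(1-e^{-\alpha-\nu})^{-1/2}$. Draw $N=\lceil e^{\nu d}\rceil$ independent uniform points of $\rho\mathbb S^{d-1}$. A coordinate of a uniform unit vector has density $O(\sqrt d)(1-s^2)^{(d-3)/2}$. Concavity of $\log(1-s^2)$ therefore gives

$$\Pr\{\langle v,x_j-x_k\rangle>2\}\le O(d)(1-\rho^{-2})^{d-3}.$$

The expected number of pairs separated by more than 2 in some query is thus $o(N)$. Delete one point from each such pair. With probability $1-o(1)$, at least $N/2$ points remain, and they share a fiber.

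Fix $r<r'<\rho e^{-\lambda}$. There is a fixed family of $e^{O(d)}$ balls of radius $r'$ such that every ball of radius $r$ meeting the sphere lies in one of them. By (7), a union of $L$ members contains $N/2$ sample points with probability at most $e^{-N}$. There are $e^{O(Ld)}=e^{o(N)}$ unions. Hence some fiber has $\mathrm{rad}_L\ge r$.

Letting the parameters approach their limits gives squared error at least $e^{-2\lambda}/(1-e^{-\alpha-\lambda})-o(1)$. For $\lambda<\alpha$, the leading term strictly exceeds $e^{-2\lambda}/(1-e^{-2\alpha})$. □

## 6 BOUNDEDLY MANY BATCHES AT EVERY BUDGET

It remains to handle one-point reconstruction at budgets where we have no formula for the adaptive error.

**Proposition 10** (Round reduction). *For all $\eta,\epsilon\in(0,1)$ there are $B,C<\infty$ such that, for all $d\ge2$ and $T\ge d$,*

$$\mathrm{OPT}^{(B)}_d(Ce^{\epsilon d}T)\le(1+6\eta)\,\mathrm{OPT}^{\rm ad}_d(T).$$

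*Proof.* Constants depend only on $\eta$ and $\epsilon$. Write $R=\mathrm{OPT}^{\rm ad}_d(T)\ge J_d$. An $\eta$-net of at most $(3/\eta)^d$ directions gives fiber diameter at most $2/(1-\eta^2/2)$, and hence error at most $(1+\eta)J_d$. We may therefore assume that $d$ is large and $\log T=O(d)$.

By (3), a first batch of $e^{\epsilon d}$ queries bounds the fiber diameter by a constant $D\ge1$. Let $\mathcal X$ be an $\eta$-net inside this fiber, and let $\mathcal V$ be an $(\eta/D)$-net of the sphere. Both can be chosen of size at most $e^{C_1d}$. Put

$$R_1=(1+3\eta)R,\qquad R_2=R_1+\eta,$$

$$k=\lceil D^2/\eta^2\rceil+2,\qquad j=\lceil4C_1/\epsilon\rceil,\qquad\theta=e^{-\epsilon d/(4kj)},\qquad\beta=\frac{\theta^{kj}}{2k}.$$

Fix a probability measure $\mu$ on $\mathcal X$. Call $Y\subset\mathcal X$ *wide* if $\mu(Y\setminus\mathbb B(c,R_2))>\theta$ for every $c$. Say that $v$ *splits* $Y$ if $Y$ has subsets $Y_+,Y_-$, each of mass at least $\beta/(2T)$, with $\langle v,x-x'\rangle>2+2\eta$ on $Y_+\times Y_-$.

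**Step 1: adaptivity supplies a splitting direction.** Suppose $\mu(Y\setminus\mathbb B(c,R_1))\ge\beta$ for every $c$. We claim that some $v\in\mathcal V$ splits $Y$.

For unit $v$, let $t_+$ be the largest $t$ with $\mu\{x\in Y:\langle v,x\rangle\ge t\}\ge\beta/(2T)$. Define $t_-$ symmetrically. Less than $\beta/T$ of the mass projects outside $[t_-,t_+]$.

By scaling, some $T$-query strategy has error at most $R_1$ at noise level $1+2\eta$. If $t_+-t_-\le2+4\eta$ for every $v$, answer that strategy with $(t_++t_-)/2$. The answers exclude less than $\beta$ of the mass of $Y$, and the rest must lie within $R_1$ of the output. This is a contradiction. Hence some $v$ has $t_+-t_->2+4\eta$, and its nearest point in $\mathcal V$ splits $Y$.

**Step 2: wide sets have many short witnesses.** Call a $k$-tuple a *witness* if its radius exceeds $R_1$. We claim that the witnesses inside a wide set $Y$ have $\mu^k$-mass at least $\theta^k$.

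Choose points of $Y$ successively, each farther than $R_2$ from the Chebyshev center of its predecessors. At each step the available mass exceeds $\theta$. Let $c_i,r_i$ be the center and radius after $i$ points. Since $c_i$ is a convex combination of chosen points at distance $r_i$ from it,

$$r_{i+1}^2\ge r_i^2+\|c_{i+1}-c_i\|^2.$$

If $r_k\le R_1$, every step moves the center by at least $\eta$. This gives $r_k^2\ge(k-1)\eta^2>D^2$, which is impossible. So every tuple obtained is a witness.

**Step 3: one batch tests all wide sets.** Take any distribution on wide sets, and draw $Y_1,\dots,Y_j$ independently from it. Let $Z$ be the mass of the witnesses contained in their intersection. Step 2 and Jensen's inequality give $\mathbb EZ\ge\theta^{kj}$. Since $Z\le1$,

$$\Pr\{Z\ge\theta^{kj}/2\}\ge\theta^{kj}/2.$$

Every witness has an entry outside any given ball of radius $R_1$. On this event, the intersection therefore has mass at least $Z/k\ge\beta$ outside every such ball. By Step 1, one direction splits all of $Y_1,\dots,Y_j$. Consequently,

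$$\sum_{v\in\mathcal V}\Pr\{v\text{ splits }Y_1\}^j\ge\theta^{kj}/2.$$

Some $v$ thus splits $Y_1$ with probability at least $\theta^k(2e^{C_1d})^{-1/j}\ge p$, where $p=\frac12e^{-\epsilon d/2}$. By minimax, there is a distribution $\pi$ on $\mathcal V$ that splits each wide set with probability at least $p$.

Draw $N=\lceil4T/\beta\rceil$ points from $\mu$ conditioned on a wide set $Y$. For each splitting direction, the sample meets both $Y_+$ and $Y_-$ with probability at least $1-2e^{-2}>1/2$. Hence $Y$ contains an $N$-tuple $X$ with $\pi\{\mathrm{width}_X>2+2\eta\}\ge p/2$. Lemma 5 gives a design of size

$$O(d^3e^{3\epsilon d/4}T)=O(e^{\epsilon d}T)$$

in which every wide set has a direction of width greater than $2+2\eta$.

**Step 4: reweighting.** Give each point of $\mathcal X$ weight one. In each of $n$ rounds, let $\mu$ be the normalized weights and query the design from Step 3. Let $Y$ be the set of points of $\mathcal X$ that agree with this round's answers to within $1+\eta$.

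The set $Y$ is not wide, so $\mu(Y\setminus\mathbb B(c,R_2))\le\theta$ for some $c$. By projection, we may take $c\in\mathrm{conv}(\mathcal X)$. Record $c$ and multiply the weights on $Y\setminus\mathbb B(c,R_2)$ by $1/\theta$. The total weight at most doubles.

A point $x^\circ\in\mathcal X$ within $\eta$ of $x^\star$ belongs to $Y$ in every round. If it lies outside $u$ of the recorded balls, then $\theta^{-u}\le2^ne^{C_1d}$. For $d\ge n$, this gives $u\le u_0:=4kj(C_1+1)/\epsilon$. Choose the constant $n=\lceil u_0D/\eta\rceil$ and output the average of the recorded centers. The error is at most

$$R_2+u_0D/n+\eta\le(1+6\eta)R.\qquad\square$$

*Proof of Theorem 4.* There are an integer $\tau_0$ and a number $a_0\in(0,1)$ such that $\mathrm{OPT}^{(2)}_d(T)\le(1+\eta)\mathrm{OPT}^{\rm ad}_d(T)$ whenever $\tau\ge\tau_0$ and $\log\tau\le a_0d$. Otherwise a sequence of counterexamples would contradict Theorem 1.

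If $\log\tau>a_0d$, apply Proposition 10 with accuracy $\eta/6$ and $\epsilon=\eta a_0$, so that $e^{\epsilon d}\le\tau^\eta$. This settles all $\tau\ge\tau_0$. For $\tau<\tau_0$, use the strategy for budget $\tau_0d$ and multiply $C$ by $\tau_0^{1+\eta}$. □

## 7 RELATED WORK AND LIMITATIONS

**Linear reconstruction and limited adaptivity.** The closest works are Filmus et al. (2026) and Dewasurendra (2026). Our clouds develop the latter's idea of hiding several points behind midpoint answers, and the upper bound in Theorem 3 reduces to its phase curve at $\lambda=0$. Producing a list and then checking it is familiar from two-stage group testing (De Bonis et al., 2005). Step 1 of Proposition 10 is in the spirit of statistical-query characterizations (Feldman, 2017). Steps 2–4 adapt the core-set argument of Bădoiu & Clarkson (2003), dependent random choice (Fox & Sudakov, 2011), and the reweighting of Clarkson (1995).

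**Optimal recovery and polytopes.** The zero-answer adversary is classical (Traub et al., 1988). The order $\sqrt{d/\log\tau}$ follows from known estimates for polytopes with few vertices (Bárány & Füredi, 1988; Gluskin, 1989). Gluskin also used Gaussian correlation for slabs to obtain such estimates. Bounds up to constants cannot compare schedules, since a constant factor in the error corresponds to a power of $\tau$.

**Covering and minoration.** Bourgain & Lindenstrauss (1991) cover every set of diameter 2 by $(\sqrt{3/2}+o(1))^d$ unit balls. The upper bound in Theorem 3 gives the same exponent as $\alpha\to\infty$, and we claim no progress on that limiting problem. Arman et al. (2023) use random points with deletion for its lower bound, as we do in Section 5. Inequalities related to Lemma 7 appear in Liu (2022) and Bai et al. (2023). Our proof follows the free-energy picture of the random energy model (Derrida, 1981). Appendix A uses Maurey's sampling argument and the Gaussian perturbation behind PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002).

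**Limitations.** We consider deterministic strategies and give no efficient way to compute the lists. At polynomial budgets the optimal adaptive and nonadaptive errors are determined, but the bounds of Theorem 2 can differ for schedules with very few follow-up queries. At exponential budgets we do not determine the one-point adaptive error, or the list error for $0<\lambda<\alpha$. Theorem 4 enlarges the budget and concerns total error. It therefore does not conflict with the use of many batches to reduce the excess over $J_d$ in fixed dimension.

## 8 CONCLUSION

At superlinear, subexponential budgets, the whole advantage of adaptivity is the ability to choose among $T/d$ candidates found by one batch. A second batch can make that choice. At every budget $T\ge d$, a bounded number of batches suffices after a small loss in accuracy and a small power of the oversampling ratio.

## REPRODUCIBILITY STATEMENT

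No computation is used. Section 2 states the external results, and the appendices contain the two deferred proofs.

## REFERENCES

A. Arman, A. Bondarenko, and A. Prymak. Convex bodies of constant width with exponential illumination number. arXiv:2304.10418, 2023.

M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Transactions on Information Theory*, 69, 2023.

I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proceedings of the AMS*, 102, 1988.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

J. Bourgain and J. Lindenstrauss. On covering a set in $\mathbb R^N$ by balls of the same diameter. In *Lecture Notes in Mathematics* 1469, 1991.

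A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

A. De Bonis, L. Gąsieniec, and U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM Journal on Computing*, 34, 2005.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

P. Dewasurendra. The price of obliviousness in noisy linear reconstruction. Manuscript, 2026.

V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

Y. Filmus, S. Moran, and E. Nesterova. Optimal reconstruction from linear queries. In *COLT*, 2026. arXiv:2605.19625.

J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38, 2011.

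E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschließt. *Journal für die reine und angewandte Mathematik*, 123, 1901.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

J. Liu. Minoration via mixed volumes and Cover's problem for general channels. *Probability Theory and Related Fields*, 183, 2022.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## A PROOF OF THE SPREAD-OR-COVER LEMMA

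Scale to $R=1$ and assume $\epsilon\le1$. Suppose $K$ contains no $1$-spread $N$-tuple. We construct a cover of radius $1+3\epsilon$, which suffices after renaming $\epsilon$. Let $K'\subset K$ be a finite $\epsilon$-net.

### A.1 A fractional cover

We claim that every probability measure $\mu$ on $K'$ gives mass at least $1/(2N)$ to some ball of radius $1+\epsilon$. Suppose not, and draw $N$ independent points from $\mu$.

Put $k=\lceil\epsilon^{-2}\rceil$ and $u=\lfloor\log^2N\rfloor-k$. For each sequence of $k$ indices, consider the ball of radius $1+\epsilon$ about the average of those entries. It contains at least $u$ entries with other indices with probability at most $\binom Nu(2N)^{-u}\le2^{-u}$. For large $N$ we have $N^k2^{-u}<1$. Thus there is a sample for which each such ball contains at most $\log^2N$ entries.

The entries lying in any unit ball have a Chebyshev center $z$ in their convex hull, within distance one of each of them. Draw $k$ times from a convex representation of $z$. The average has mean squared distance at most $1/k$ from $z$. So one of the balls above contains all these entries. The sample is therefore $1$-spread, a contradiction.

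Balls have only finitely many traces on $K'$. Minimax gives a finitely supported distribution $\pi$ on centers such that

$$\pi(\mathbb B(x,1+\epsilon))\ge\frac1{2N}\qquad\text{for every }x\in K'.$$

We may discard balls missing $K'$ and translate so that $K'$ and all centers lie in $\mathbb B(0,A')$, where $A'=A+2$.

### A.2 Rounding without dependence on dimension

Draw $n=\lfloor N\log^2N\rfloor$ centers independently from $\pi$. Call $y\in\mathbb R^d$ *missed* if, for some $t$, the set

$$C(y,t)=\{c:\|c\|^2-2\langle c,y\rangle\le t\}$$

has $\pi$-mass at least $1/(4N)$ and contains no sampled center. These sets are nested in $t$, so a fixed $y$ is missed with probability at most $e^{-n/(4N)}$.

Put $\sigma^2=\epsilon^2/(32A'^2\log(8n))$, and let $\Gamma_x$ be the law $\mathcal N(x,\sigma^2I_d)$. Fix a sample whose set $E$ of missed points satisfies

$$\Gamma_0(E)\le e^{-n/(4N)}.\tag{8}$$

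Suppose some $x\in K'$ has squared distance greater than $(1+\epsilon)^2+\epsilon$ from every sampled center. Take $y=x+\sigma g$ and $t=(1+\epsilon)^2-\|x\|^2+\epsilon/2$. For each center $c$,

$$\Pr\{|2\sigma\langle c,g\rangle|>\epsilon/2\}\le\frac1{8n}.$$

With probability at least $7/8$, no sampled center lies in $C(y,t)$. By Markov's inequality, with probability at least $3/4$ this set contains half the $\pi$-mass of $\mathbb B(x,1+\epsilon)$. Hence $\Gamma_x(E)\ge1/2$. Cauchy–Schwarz gives

$$\Gamma_0(E)\ge\Gamma_x(E)^2e^{-\|x\|^2/\sigma^2}\ge\tfrac14(8n)^{-32A'^4/\epsilon^2}.$$

This contradicts (8) for large $N$. Thus the sampled centers cover $K'$ with radius $1+2\epsilon$, and $K$ with radius $1+3\epsilon$. □

## B PROOF OF THE MINORATION LEMMA

Translate the tuples into a fixed ball $\mathbb B(0,A)$. Put $n=\log N$ and $w=\mathbb E\max_j\langle g,x_j\rangle\le A\sqrt{2n}$. Passing to subsequences, assume $l\to\lambda$ and $w/\sqrt n\to\omega$. We must prove

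$$\omega^2\ge2\int_0^1e^{2\lambda s}\,ds.\tag{9}$$

### B.1 A differential inequality

For $b\ge0$, define

$$F(b)=\frac1n\log\sum_je^{b\sqrt n\langle g,x_j\rangle},\qquad f(b)=\mathbb EF(b).$$

Let $p_j$ be the probabilities proportional to the summands, and let $V(b)$ be the trace of the covariance of the points under $p$. Gaussian integration by parts gives

$$f'(b)=b\,\mathbb EV(b)\in[0,A^2b].$$

Along a further subsequence, $f$ converges locally uniformly to a convex nondecreasing function $\psi$, with

$$\psi(0)=1,\qquad b\omega\le\psi(b)\le1+b\omega.$$

Since $F(b)$ is $(bA/\sqrt n)$-Lipschitz in $g$, it converges to $\psi(b)$ in probability.

Let $\psi$ be differentiable at $b>0$, and put $s(b)=\psi(b)-b\psi'(b)$. We claim that

$$s(b)>0\quad\Longrightarrow\quad\psi'(b)\ge b\,e^{2\lambda s(b)}.\tag{10}$$

Fix $0<s_0<s(b)$. For a sufficiently small fixed $t>0$, in probability,

$$\frac1n\log\sum_jp_j^{1+t}\longrightarrow\psi((1+t)b)-(1+t)\psi(b)<-ts_0.$$

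Every ball of radius $e^{\lambda s_0}$ contains at most $N^{s_0+o(1)}$ entries. This follows from the hypothesis when $\lambda=0$, and from the hypothesis and Rogers' theorem when $\lambda>0$. By Hölder's inequality, the largest $p$-mass of such a ball tends to zero in probability. Taking the ball centered at the $p$-mean gives $\liminf\mathbb EV(b)\ge e^{2\lambda s_0}$. Convexity gives $f'(b)\to\psi'(b)$. Letting $s_0\uparrow s(b)$ proves (10).

### B.2 Integration

For $0\le u\le\omega$, put

$$\phi(u)=\inf_{b\ge0}\{\psi(b)-bu\}.$$

This function is nonnegative, concave and upper semicontinuous, hence absolutely continuous. We have $\phi(0)=1$. Also $\phi(\omega)=0$. Otherwise $s(b)\ge\psi(b)-b\omega>0$ at every differentiability point, and (10) would give $\omega\ge b$ for arbitrarily large $b$. It follows that $\omega>0$ and $\phi>0$ on $[0,\omega)$.

Let $\phi$ be differentiable at $u\in(0,\omega)$. The infimum is attained at $b=-\phi'(u)$. At any differentiability point $b'\in(0,b)$ of $\psi$, we have $\psi'(b')\le u$, and therefore $s(b')\ge\phi(u)>0$. Thus (10) gives $u\ge b'e^{2\lambda\phi(u)}$. Letting $b'\uparrow b$ yields

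$$-\phi'(u)\,e^{2\lambda\phi(u)}\le u,$$

which also holds if $b=0$. Integrating over $[0,\omega]$ proves (9). □
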